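# Near-Optimal Tradeoffs Between Labels and Aggregate Queries for Huber Regression, with an Application to Streaming Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the $\varepsilon^{-2}$ label cost of active Huber and $\ell_1$ regression drops polynomially once the learner can obtain a few gradient-like sums over the pool, and we determine the drop for every fixed number of sums. The design $A\in\mathbb R^{n\times d}$ is known and has rank $r$, and the response $b$ is arbitrary and hidden. An *aggregate query* returns $\sum_i\psi(a_i,b_i)a_i$ for a bounded function $\psi$ chosen by the learner, with a polynomially small relative error in each summand. With $p$ such queries and
$$\widetilde O\big(r\,\varepsilon^{-1-1/(2^{p+1}-1)}\big)$$
nonadaptively chosen labels, our algorithm finds a $(1+\varepsilon)$-approximate minimizer with probability $0.99$. The accuracy exponents are $2,\ 4/3,\ 8/7,\dots$, and $O(\log\log(1/\varepsilon))$ queries bring the cost to $\widetilde O(r/\varepsilon)$. For every fixed $p$ and $n\ge200r/\varepsilon^4$, we prove a lower bound that matches up to logarithmic factors, even for adaptively chosen labels.

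The method also gives few-pass algorithms for $\ell_1$ regression on insertion-only streams of integer rows. In particular, for undirected graphs with polynomially bounded integer weights, a $(1+\varepsilon)$-approximate minimum $s$–$t$ cut can be found with $\widetilde O(|V|/\varepsilon^{4/3})$ bits in two passes, and with $\widetilde O(|V|/\varepsilon)$ bits in $O(\log\log(1/\varepsilon))$ passes. One pass requires $\Omega(|V|/\varepsilon^2)$ bits when $|V|^{-1/2}\le\varepsilon\le1/10$. A known set-hiding theorem implies that the exponent one cannot be lowered, uniformly in $\varepsilon$, with $o(\sqrt{\log|V|})$ passes. All bounds count queries or retained memory, and computation is unrestricted.

## 1 Introduction

Huber regression and its limit, least absolute deviations, are the basic convex methods for fitting data with outliers. Their worst-case label complexity is understood. For a known design of rank $r$ and a large pool, $\widetilde\Theta(r/\varepsilon^2)$ responses must be read to minimize the loss within a factor $1+\varepsilon$. This was proved for $\ell_1$ in [8, 21]. The Huber case was raised by Musco, Musco, Woodruff, and Yasuda [18] and settled in [19], which is our starting point. The same factor $\varepsilon^{-2}$ appears when row sampling is used to save memory [10, 14].

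The lower bound in [19] hides $r$ slightly biased coins in the pool. A single sum over the pool would reveal all the biases. Such sums are often cheaper than individual records: a server can total the contributions of its users, and a streaming algorithm can accumulate a sum without keeping its terms. We therefore ask how many labels remain necessary when a few sums are available.

For squared loss, the one sum $A^{\mathsf T}b$ determines the answer. For smooth and strongly convex objectives, a subsample corrected by full gradients converges quickly [13, 15, 22]. A worst-case Huber objective has neither advantage. It can be nearly flat over a long distance and then bend sharply, so curvature at one point says little about the next.

A result of Carmon, Livni, and Yehudayoff [6] suggests what to aim for. In stochastic convex optimization, they split each loss into its tangent at the optimum and a nonnegative remainder. The remainders can be handled at a cost proportional to $1/\varepsilon$, and only the tangents cost $1/\varepsilon^2$. This does not yield an algorithm, because the tangents at the optimum are unknown. Tangents at a sampled minimizer are the obvious substitute. However, that minimizer was fitted to the sample, and its tangents need not behave alike on sampled and unsampled rows.

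**Our results.** Let
$$\theta_p:=1+\frac1{2^{p+1}-1}.\tag{1.1}$$
For every fixed $p$, sufficiently large pools, and polynomial precision, the label complexity with $p$ aggregate queries is $\widetilde\Theta(r\varepsilon^{-\theta_p})$. The case $p=0$ is the rate of [19]. One aggregate query lowers it to $r\varepsilon^{-4/3}$. For pools of size polynomial in $1/\varepsilon$, about $\log_2\log(1/\varepsilon)$ queries are necessary and sufficient to reach $\widetilde O(r/\varepsilon)$.

One pass over a stream can draw all the samples, and each later pass can answer one aggregate query. This gives a $P$-pass algorithm for $\ell_1$ regression that stores $\widetilde O(r\varepsilon^{-\theta_{P-1}})$ rows. For minimum $s$–$t$ cut in weighted undirected graphs, the resulting picture is as follows.

| Passes | Bits | Status |
|---|---|---|
| $1$ | $\widetilde O(\lvert V\rvert\varepsilon^{-2})$ | known [1]; tight for $\lvert V\rvert^{-1/2}\le\varepsilon\le1/10$ |
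| $2$ | $\widetilde O(\lvert V\rvert\varepsilon^{-4/3})$ | Theorem 2.4 |
| $3$ | $\widetilde O(\lvert V\rvert\varepsilon^{-8/7})$ | Theorem 2.4 |
| $O(\log\log(1/\varepsilon))$ | $\widetilde O(\lvert V\rvert\varepsilon^{-1})$ | Theorem 2.4; exponent optimal in the sense of Theorem 2.5(b) |

The main new step is a rule for assigning tangents. Each row receives the dual multiplier that it *would* get if it were inserted into the current sample. An exact identity for Poisson samples then equates the expected quality of these tangents on the whole pool with their expected quality on the sample, where optimality controls it. No uniform convergence over tangent points is needed. With $\widetilde O(r/\beta)$ labels, one round improves a relative error $\delta\ge\beta$ to about $\sqrt{\beta\delta}$. Iterating this map gives (1.1).

We take the design-only scores and the centering of increments from [19], which builds on [14, 18]. Correcting a sampled objective by a known linear term is the idea of [15, 22], and the split into tangents and remainders is that of [6]. The insertion identity is a Poisson form of the exchangeability behind leave-one-out bounds and the sampling lemma of [12]. Our contribution is to construct the correction by insertion, to obtain the optimal rate without curvature, and to prove the matching lower bound.

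The lower bound nests biased coins in a tree. Each coin is too weak to detect from labels, and it selects the subtree containing the median. An aggregate query can read the current coin, but it is too short to read the coins of all the children as well.

**Organization.** Section 2 defines the models and states the theorems. Sections 3 and 4 prove the upper and lower bounds on labels. Section 5 treats streams. Section 6 discusses earlier work and the scope of the results. Appendix A constructs sampling scores in a stream.

## 2 Problem, model, and main results

Fix a width $w\ge0$ and put
$$H(t):=\max_{|s|\le1}\Big(st-\frac{ws^2}2\Big),\qquad F(x):=\sum_{i=1}^nH(a_i^{\mathsf T}x-b_i),\qquad F_*:=\min_xF(x).\tag{2.1}$$
For $w>0$ this is the Huber loss, equal to $t^2/(2w)$ on $[-w,w]$ and to $|t|-w/2$ elsewhere. For $w=0$ it is $|t|$. We call $\widehat x$ *$\varepsilon$-optimal* if $F(\widehat x)\le(1+\varepsilon)F_*$. Measuring the error in $F^{1/2}$, as in [19], changes $\varepsilon$ by a constant factor. Constants $c,C,C_0,\dots$ are absolute, and $\widetilde O$ hides polylogarithmic factors in the input size and $1/\varepsilon$.

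The learner knows $A$. A label query reveals one $b_i$. An *aggregate query of precision $\kappa\in(0,1/2]$* specifies a function $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$ and returns
$$\sum_{i=1}^n(1+\xi_i)\,\psi(a_i,b_i)\,a_i,\qquad|\xi_i|\le\kappa.\tag{2.2}$$
The errors $\xi_i$ are chosen by an adversary who sees $A$, $b$, and the aggregate queries made so far. The choice $\psi(a,y)=H'(a^{\mathsf T}x-y)$ gives a gradient of $F$. Some limit on precision is needed, since an exact real sum can encode arbitrarily many bits.

**Theorem 2.1 (Upper bound).** *Let $A\in\mathbb R^{n\times d}$ have rank $r$, let $p\ge0$ be an integer, let $0<\varepsilon<1/2$, and let $\kappa\le c\varepsilon^2$. There is a randomized algorithm that makes at most $p$ aggregate queries of precision $\kappa$, reads at most*
$$\min\big\{n,\ C(p+1)\,r\,\varepsilon^{-\theta_p}\log^4(2n)\log(2/\varepsilon)\big\}\tag{2.3}$$
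*labels, and for every fixed $b$ returns an $\varepsilon$-optimal point with probability at least $0.99$. The label positions are chosen before any query is made.*

Once $p\ge\log_2\log_2(1/\varepsilon)$, we have $\varepsilon^{-\theta_p}\le2/\varepsilon$, so there is no reason to take $p$ larger.

**Theorem 2.2 (Adaptive lower bound).** *Let $p\ge0$, $1\le r\le d$, $0<\varepsilon<1/2$, $n\ge200r/\varepsilon^4$, and $0<\kappa\le1/2$. Put $J:=\lceil200(p+1)^4\log(2/\kappa)\rceil$. There is a design $A\in\mathbb R^{n\times d}$ of rank $r$ with the following property. Suppose a randomized algorithm interleaves adaptive label queries with at most $p$ aggregate queries of precision $\kappa$, and returns an $\varepsilon$-optimal point with probability at least $0.99$ for every response and adversary. Then its worst-case expected number of labels is at least*
$$\frac r{10}\Big\lfloor\varepsilon^{-\theta_p}J^{-9(p+1)}\Big\rfloor.\tag{2.4}$$

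**Corollary 2.3 (The tradeoff).** *Suppose $n\ge200r/\varepsilon^4$ and $\varepsilon^{O(1)}\le\kappa\le c\varepsilon^2$. For each fixed $p$, the minimax label complexity is $\widetilde\Theta(r\varepsilon^{-\theta_p})$. If also $n\le\varepsilon^{-O(1)}$, then the least $p$ for which $r\varepsilon^{-1}\log^6(1/\varepsilon)$ labels suffice is $(1+o(1))\log_2\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Only the lower bound on $p$ needs comment. If $p\le\log_2\log(1/\varepsilon)$ and the stated budget suffices, then (2.4) gives $2^{-p-1}\log(1/\varepsilon)=O((\log\log(1/\varepsilon))^2)$. Take logarithms. □

In the streaming model, the rows arrive in the same arbitrary order in every pass, without deletions, and their number is known. We count the memory retained between consecutive rows. Graphs are undirected and may have parallel edges. The number of edges and their positive integer weights are polynomially bounded in $|V|$.

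**Theorem 2.4 (Few-pass streaming).** *Let $P\ge1$ and $0<\varepsilon<1/2$.*

*(a) Suppose the rows $(a_i,b_i)$ have integer entries of magnitude at most $U$. There is a $P$-pass algorithm that returns an $\varepsilon$-optimal point for $\|Ax-b\|_1$ with probability at least $0.99$. It stores $\widetilde O(Pr\varepsilon^{-\theta_{P-1}})$ input rows with $\widetilde O(1)$ auxiliary bits each, and $\widetilde O(Pd)$ further bits. Here $\widetilde O$ hides powers of $\log(ndU/\varepsilon)$.*

*(b) There is a $P$-pass algorithm that uses $\widetilde O(P|V|\varepsilon^{-\theta_{P-1}})$ bits and returns a $(1+\varepsilon)$-approximate minimum $s$–$t$ cut with probability at least $0.98$.*

**Theorem 2.5 (The extreme streaming exponents).** *Consider algorithms that return a $(1+\varepsilon)$-approximate minimum $s$–$t$ cut with probability at least $0.98$.*

*(a) If $|V|^{-1/2}\le\varepsilon\le1/10$, one pass requires $\Omega(|V|/\varepsilon^2)$ bits.*

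*(b) Fix $0\le\eta<1$. No algorithm with $o(\sqrt{\log|V|})$ passes uses only $|V|^{1+o(1)}\varepsilon^{-\eta}$ bits for all $\varepsilon\in[|V|^{-2},1/2)$.*

Part (b) is a reduction from a theorem of Chen et al. [7], stated in Section 5.

## 3 The upper bound

We first prove a sampling estimate that improves as the remainders shrink. We then confine the search to a bounded region, analyze one insertion step, and iterate it.

Zero rows add a nonnegative constant to $F$ and contribute nothing to (2.2), so we discard them. After restricting $x$ to the row space, we may assume that $A$ has full column rank $r\ge1$. Fix a minimizer $x_*$ and write $R:=F_*$. Define
$$\Phi(h):=\sum_iH(a_i^{\mathsf T}h),\qquad K_\rho:=\{h:\Phi(h)\le\rho\}.$$
Each $K_\rho$ is compact and convex.

### 3.1 Remainders and design-only scores

For a slope $s\in[-1,1]$, the remainder of $H$ above its tangent of slope $s$ is
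$$G_s(t):=H(t)-st+ws^2/2\ \ge0.$$
It vanishes exactly when $s\in\partial H(t)$. Also $G_0=H$.

**Lemma 3.1 (Remainder inequalities).** *For $|s|\le1$ and $t,u\in\mathbb R$,*
$$H(t+u)\le2H(t)+2H(u),\tag{3.1}$$
$$\big|\sqrt{G_s(t+u)}-\sqrt{G_s(t)}\big|\le2\sqrt{H(u)},\tag{3.2}$$
$$ws^2\le4G_s(t)+4H(t).\tag{3.3}$$

*Proof.* Convexity and $H(2t)\le4H(t)$ give (3.1).

For (3.2), first let $|u|\ge w$, so that $|u|\le2H(u)$. Since $G_s$ is $2$-Lipschitz, the left side is at most $\sqrt{2|u|}\le2\sqrt{H(u)}$. Now let $|u|<w$. The function $G_s$ is nonnegative and has a $(1/w)$-Lipschitz derivative, so $|G_s'|\le\sqrt{2G_s/w}$. Hence the left side is at most $|u|/\sqrt{2w}=\sqrt{H(u)}$.

Finally, (2.1) gives $2st\le H(2t)+ws^2/2\le4H(t)+ws^2/2$. Thus $G_s(t)\ge ws^2/4-H(t)$, which is (3.3). □

We import one geometric fact. Here $\gamma_2$ is Talagrand's chaining functional [23].

**Lemma 3.2 (Imported scores; [19, Lemmas 3.3 and 3.4], based on [14]).** *There are scores $\tau_i>0$, depending only on $A$ and $w$, with $\sum_i\tau_i\le Cr\log(2n)$, such that the metric*
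$$d_\tau(h,h'):=\max_i\sqrt{H(a_i^{\mathsf T}(h-h'))/\tau_i}$$
*satisfies*
$$\gamma_2(K_\rho,d_\tau)\le C\sqrt\rho\,\log^{3/2}(2n)\qquad\text{for all }\rho>0.\tag{3.4}$$
*For $w=0$, the $\ell_1$ Lewis weights have these properties.*

The cited statement for width one extends to every $w>0$ by rescaling. Increasing the scores preserves (3.4). Giving identical rows the least of their scores leaves $d_\tau$ unchanged, so we may take $\tau_i$ to be a function of $a_i$.

Fix $0<\beta\le1/2$ and a large constant $C_1$, and set
$$k:=C_1\beta^{-1}\log^3(2n)\log(2/\beta),\qquad q_i:=k\tau_i.$$
A *sample* is a vector $N$ of independent Poisson counts with $\mathbb EN_i=q_i$. A hat denotes the sampled version of a sum, in which term $i$ has weight $N_i/q_i$.

**Lemma 3.3 (Self-normalized centered transfer).** *Fix $s\in[-1,1]^n$, $z\in\mathbb R^n$, and $\rho>0$. Put*
$$D(h):=\sum_iG_{s_i}(z_i+a_i^{\mathsf T}h),\qquad Z(h):=[\widehat D(h)-\widehat D(0)]-[D(h)-D(0)].$$
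*There is a random variable $Y\ge0$ with $\mathbb EY\le\beta\rho$ such that*
$$Z(h)^2\le Y\big(D(h)+D(0)+\beta\rho\big)\qquad\text{for all }h\in K_\rho.\tag{3.5}$$

*Proof.* Write $D_i(h)$ for the $i$-th summand. Let $\alpha:=\log^3(2n)/k\le\beta$ and $\Lambda_0:=D(0)+\beta\rho$. For $\Lambda\ge\Lambda_0$, let
$$T_\Lambda:=\{h\in K_\rho:D(h)\le\Lambda\},\qquad X_\Lambda:=\sup_{T_\Lambda}|Z|.$$
Note that $0\in T_\Lambda$.

Take an independent sample $N'$. Jensen's inequality gives
$$\mathbb EX_\Lambda^2\le\mathbb E\sup_{h\in T_\Lambda}\Big|\sum_i\frac{N_i-N_i'}{q_i}\big(D_i(h)-D_i(0)\big)\Big|^2.$$
Given $N+N'$, each $N_i-N_i'$ is a sum of $N_i+N_i'$ independent signs. The process on the right is then subgaussian and vanishes at zero. By (3.2),
$$(D_i(h)-D_i(h'))^2\le8H(a_i^{\mathsf T}(h-h'))\,(D_i(h)+D_i(h')).$$
So its squared increment metric satisfies
$$\sum_i\frac{N_i+N_i'}{q_i^2}(D_i(h)-D_i(h'))^2\le\frac{16}k\,d_\tau(h,h')^2\,\sup_{T_\Lambda}(\widehat D+\widehat D').$$
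The second-moment form of the generic chaining bound [23] and (3.4) yield
$$\mathbb EX_\Lambda^2\le C\alpha\rho\ \mathbb E\sup_{T_\Lambda}\widehat D.$$
Since $\widehat D(h)=D(h)+Z(h)+\widehat D(0)-D(0)$, the last expectation is at most $\Lambda+(\mathbb EX_\Lambda^2)^{1/2}$. All moments here are finite by compactness. Solving the quadratic inequality and using $\alpha\rho\le\Lambda$ gives $\mathbb EX_\Lambda^2\le C\alpha\rho\Lambda$.

By (3.2), $D\le2D(0)+8\rho$ on $K_\rho$. Thus $T_{2^j\Lambda_0}=K_\rho$ for $j=j_{\max}:=\lceil\log_2(8/\beta)\rceil$. Set
$$Y:=\sum_{j=0}^{j_{\max}}\frac{X_{2^j\Lambda_0}^2}{2^{j-1}\Lambda_0}.$$
If $j$ is the least index with $h\in T_{2^j\Lambda_0}$, then $D(h)+\Lambda_0\ge2^{j-1}\Lambda_0$. This proves (3.5). Finally, $\mathbb EY\le C\alpha\rho(j_{\max}+1)\le\beta\rho$ for large $C_1$. □

### 3.2 A pilot region

The learner cannot estimate $R$ from a sample, because an unread label may dominate it. The next lemma nevertheless gives a search region whose size is controlled by $R$.

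**Lemma 3.4 (Pilot region).** *There is a constant $C_0\ge2$ such that the following holds for all $\beta$ below an absolute constant. With probability at least $0.999$, the set*
$$\mathcal K:=\{x:\widehat F(x)\le2\min\widehat F\}$$
*satisfies $\mathcal K\subseteq x_*+K_{C_0R}$ and $\min_{\mathcal K}F\le(1+C_0\beta)R$.*

*Proof.* The minimum of $\widehat F$ is attained, since $\widehat F$ is coercive modulo the kernel of the sampled rows.

Suppose first that $R>0$. Put $M:=10^4$, $\rho:=13MR$, and $\sigma:=8M\beta\rho$, and take $\beta$ small enough that $\sigma\le R$. Apply Lemma 3.3 twice with $s=0$: first with $z=0$ and radius $\rho$, then with $z=Ax_*-b$ and radius $\sigma$. Call the resulting variables $Y_1$ and $Y_2$. By Markov's inequality, except with probability $3/M$,
$$\widehat F(x_*)\le MR,\qquad Y_1\le M\beta\rho,\qquad Y_2\le M\beta\sigma.$$

The bound on $Y_1$ gives $|\widehat\Phi-\Phi|^2\le(\sigma/8)(\Phi+\beta\rho)$ on $K_\rho$. Hence
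$$\widehat\Phi(h)\ge\Phi(h)/2\qquad\text{when }\sigma\le\Phi(h)\le\rho.\tag{3.6}$$
By (3.1), $F(x_*+h)\le4R$ on $K_\sigma$. So the bound on $Y_2$ makes the squared centered error there at most $6M\beta\sigma R\le(\sigma/16)^2$. As $x_*$ minimizes $F$,
$$\widehat F(x_*+h)-\widehat F(x_*)\ge-\sigma/16\qquad\text{on }K_\sigma.\tag{3.7}$$

If $x\in\mathcal K$, then
$$\widehat\Phi(x-x_*)\le2\widehat F(x)+2\widehat F(x_*)\le6MR<\rho/2.$$
Since $\widehat\Phi$ is nondecreasing along rays, (3.6) forces $\Phi(x-x_*)\le\rho$. This proves the containment.

Let $x_*+h_c$ minimize $\widehat F$. There are two cases.

If $\Phi(h_c)\le\sigma$, use optimality of $x_*$ to choose $s_i^*\in\partial H(a_i^{\mathsf T}x_*-b_i)$ with $A^{\mathsf T}s^*=0$. By (3.2),
$$F(x_*+h_c)-R=\sum_iG_{s_i^*}(a_i^{\mathsf T}(x_*+h_c)-b_i)\le4\sigma=416M^2\beta R.$$

Otherwise, write $h_c=\lambda h$ with $\lambda>1$ and $\Phi(h)=\sigma$. Convexity of $\widehat F$ and $\Phi$, together with (3.7), gives
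$$\widehat F(x_*+h_c)-\widehat F(x_*)\ge-\lambda\sigma/16\ge-\Phi(h_c)/16.$$
By (3.6) and (3.1), $\Phi(h_c)\le2\widehat\Phi(h_c)\le8\widehat F(x_*)$. Therefore $\min\widehat F\ge\widehat F(x_*)/2$, which means that $x_*\in\mathcal K$. In both cases $C_0=416M^2$ suffices.

If $R=0$, derive (3.6) with $\rho=1$. It shows that the sampled rows span $\mathbb R^r$, so $\mathcal K=\{x_*\}$. □

### 3.3 Choosing slopes by insertion

Fix a compact convex set $\mathcal K$, a minimizer $x_\circ$ of $F$ on it, and $\rho>0$ with $\mathcal K\subseteq x_\circ+K_\rho$. We measure a slope vector $s\in[-1,1]^n$ by its total remainder at $x_\circ$:
$$\Delta(s):=\sum_iG_{s_i}(a_i^{\mathsf T}x_\circ-b_i).$$
Given $s$, an estimate $g$ of $A^{\mathsf T}s$, a parameter $0<\gamma\le1$, and counts $N$, define the model
$$\mathcal U_N(x):=\langle g,x\rangle+(1+\gamma)\sum_i\frac{N_i}{q_i}G_{s_i}(a_i^{\mathsf T}x-b_i).\tag{3.8}$$
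Let $x_N$ be its minimizer on $\mathcal K$ of least Euclidean norm. First-order optimality provides multipliers $\sigma_i(N)\in\partial H(a_i^{\mathsf T}x_N-b_i)$, for the indices with $N_i>0$, such that
$$\Big\langle g+(1+\gamma)\sum_i\frac{N_i}{q_i}(\sigma_i(N)-s_i)a_i,\ x-x_N\Big\rangle\ge0\qquad\text{for all }x\in\mathcal K.\tag{3.9}$$
Among all such multipliers, take the unique choice minimizing $\sum_i(N_i/q_i)\sigma_i^2$. For *every* row, sampled or not, define the new slope
$$s_i^+:=\sigma_i(N+e_i).\tag{3.10}$$

Call $(a_i,b_i,q_i,s_i)$ the *record* of row $i$. By strict convexity, the selection rule gives equal multipliers to equal records. Hence $s_i^+$ is determined by the record of row $i$, the multiset of sampled records, and $(\mathcal K,g,\gamma)$. No other label is involved.

**Lemma 3.5 (Insertion step).** *Fix $s,g,\gamma$, and let $\mathcal E:=\sup_{h\in K_\rho}|\langle g-A^{\mathsf T}s,h\rangle|$. For a fresh sample $N$,*
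$$\mathbb E\big[\Delta(s^+)+F(x_N)-F(x_\circ)\big]\le2\gamma\Delta(s)+\frac{2\beta\rho}\gamma+\mathcal E.\tag{3.11}$$

*Proof.* Let $z:=Ax_\circ-b$. Whenever $\sigma\in\partial H(t')$,
$$G_s(t)-G_s(t')=G_\sigma(t)+(\sigma-s)(t-t').$$
Summing this identity over the sample and using (3.9) at $x=x_\circ$ gives
$$\mathcal U_N(x_\circ)-\mathcal U_N(x_N)\ge\sum_i\frac{N_i}{q_i}G_{\sigma_i(N)}(z_i).$$
For Poisson counts and nonnegative $f$, shifting the summation index shows that $\mathbb E[N_if(N)]=q_i\,\mathbb Ef(N+e_i)$. Consequently,
$$\mathbb E\Delta(s^+)=\mathbb E\sum_i\frac{N_i}{q_i}G_{\sigma_i(N)}(z_i)\le\mathbb E\big[\mathcal U_N(x_\circ)-\mathcal U_N(x_N)\big].\tag{3.12}$$

It remains to bound how far the model can fall below its value at $x_\circ$. Apply Lemma 3.3 to $(s,z,\rho)$, so that $D(0)=\Delta(s)$. For $x=x_\circ+h\in\mathcal K$,
$$F(x)-F(x_\circ)=\langle A^{\mathsf T}s,h\rangle+D(h)-D(0).$$
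Therefore
$$\mathcal U_N(x)-\mathcal U_N(x_\circ)\ge F(x)-F(x_\circ)-\mathcal E+\gamma\big(D(h)-D(0)\big)-2|Z(h)|.$$
By (3.5),
$$2|Z(h)|\le Y/\gamma+\gamma\big(D(h)+D(0)+\beta\rho\big).$$
The terms $\gamma D(h)$ cancel, which is the purpose of the factor $1+\gamma$ in (3.8). Taking $x=x_N$, we obtain
$$\big[\mathcal U_N(x_\circ)-\mathcal U_N(x_N)\big]+\big[F(x_N)-F(x_\circ)\big]\le2\gamma\Delta(s)+\gamma\beta\rho+Y/\gamma+\mathcal E.$$
Take expectations and use (3.12). □

### 3.4 The algorithm

**Algorithm with $p$ aggregate queries.**

1. Draw a pilot sample and samples $N^0,\dots,N^p$ independently. Read their labels.
2. Form $\mathcal K$ from the pilot. If it is unbounded, stop with an arbitrary output. Otherwise set $s^0:=0$ and $g_0:=0$.
3. For $t=0,\dots,p$, minimize the model (3.8) built from $s^t$, $g_t$, $N^t$, and $\gamma_t:=\beta^{2^{-t-1}}/8$. If $t<p$, define $s^{t+1}$ by (3.10) and obtain an estimate $g_{t+1}$ of $A^{\mathsf T}s^{t+1}$.
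4. Return the minimizer $\widehat x$ of the last model.

**Proposition 3.6 (Convergence).** *Suppose the scores satisfy (3.4) and $\beta$ is below an absolute constant. Suppose each $N^t$ is independent of the pilot, the earlier samples, and $g_0,\dots,g_t$, and that*
$$|\langle g_t-A^{\mathsf T}s^t,h\rangle|\le\beta\big(w\|s^t\|_2^2+\Phi(h)\big)\qquad\text{for all }h.\tag{3.13}$$
*Then $F(\widehat x)\le(1+C\beta^{1/\theta_p})R$ with probability at least $0.998$.*

*Proof.* Condition on a pilot for which the conclusion of Lemma 3.4 holds. If $R=0$, then $\mathcal K=\{x_*\}$ and we are done. Otherwise take $\rho:=4C_0R$. Then $\mathcal K\subseteq x_\circ+K_\rho$ by (3.1), and $F(x_\circ)\le2R\le\rho/4$.

By (3.3) and (3.13), the error $\mathcal E$ in round $t$ is at most $4\beta\Delta(s^t)+2\beta\rho$. For $\beta\le1/256$ we have $4\beta\le2\gamma_t$. Write $\delta_t:=\mathbb E\Delta(s^t)$. Lemma 3.5 bounds both $\delta_{t+1}$ and the expected excess of the round-$t$ minimizer over $F(x_\circ)$ by
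$$4\gamma_t\delta_t+\frac{4\beta\rho}{\gamma_t}=\tfrac12\beta^{2^{-t-1}}\delta_t+32\rho\,\beta^{1-2^{-t-1}}.$$
Since $\delta_0=F(x_\circ)\le\rho$, induction gives $\delta_t\le64\rho\,\beta^{1-2^{-t}}$. In the last round,
$$\mathbb E\big[F(\widehat x)-F(x_\circ)\big]\le64\rho\,\beta^{1-2^{-p-1}}=64\rho\,\beta^{1/\theta_p}.$$
The excess is nonnegative because $\widehat x\in\mathcal K$. Apply Markov's inequality with failure probability $0.001$, and use $F(x_\circ)\le(1+C_0\beta)R$. □

*Proof of Theorem 2.1.* Take $\beta:=(c_1\varepsilon)^{\theta_p}$ for a small constant $c_1$. Since $\theta_p\le2$, the choice $c=c_1^2$ ensures $\kappa\le\beta$.

Each $g_t$ can be obtained by one aggregate query. Indeed, $q_i=q(a_i)$ is a function of the row, and inductively $s_i^t=\psi_t(a_i,b_i)$ for a function $\psi_t$ known to the learner. To evaluate $\psi_{t+1}(a,y)$ for a row $a$ of $A$, insert the record $(a,y,q(a),\psi_t(a,y))$ into sample $N^t$ and take its multiplier. Set $\psi_{t+1}=0$ for all other $a$.

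The functions $\psi_1,\dots,\psi_t$ do not depend on $N^t$, so the independence hypothesis of Proposition 3.6 holds. By (2.1), $|s_i||a_i^{\mathsf T}h|\le ws_i^2/2+H(a_i^{\mathsf T}h)$. Hence every answer of the form (2.2) satisfies (3.13).

The expected total sample size is $(p+2)k\sum_i\tau_i$. If the actual size exceeds $1000$ times this value, stop before reading any label. The total failure probability is at most $0.003$, and the number of labels is bounded by the second term of (2.3). If that term exceeds $n$, read every label instead. □

## 4 Matching lower bound against adaptive queries

We construct a one-dimensional distribution, show that its median is hard to locate, and take $r$ independent copies. Information is measured in nats.

Let $k:=\lfloor\varepsilon^{-\theta_p}J^{-9(p+1)}\rfloor$, which will be the label budget for one copy. We may assume $k\ge1$.

### 4.1 Nested biased coins

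Put $u:=25(p+1)^2k$. For $0\le j\le p+1$, let $\mu_j$ be the largest integer power of two not exceeding
$$(8J)^{-j}u^{-(1-2^{-j})}.$$
Then $\mu_0=1$, and
$$J\mu_{j+1}\le\frac{\mu_j}4,\qquad\frac{\mu_{j+1}^2}{\mu_j}\le\frac1{32J^2u},\qquad\frac{\mu_{p+1}}{(2J+1)^{p+1}}\ge8\varepsilon.\tag{4.1}$$
The first two inequalities follow directly from the definition. For the third, $u\le Jk$ and $\theta_p\le2$ give $u^{1/\theta_p}\le\varepsilon^{-1}J^{-4(p+1)}$. So the left side is at least $\frac\varepsilon2(J^2/24)^{p+1}\ge8\varepsilon$.

Take a complete $J$-ary tree of depth $p+1$. Give the root the interval $[0,\Lambda]$, where $\Lambda:=1+w/\varepsilon$. Divide the interval of each internal node into $2J+1$ equal parts, and give the even-numbered parts to its children, from left to right.

Every internal node $v$ has an independent uniform *pointer* $\pi_v\in[J]$. The pointers determine a distribution $\nu_\pi$ as follows. If $v$ has depth $j$, the left and right endpoints of its interval receive the masses
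$$\frac{\mu_j}2-\Big(\pi_v-\frac12\Big)\mu_{j+1}\qquad\text{and}\qquad\frac{\mu_j}2-\Big(J-\pi_v+\frac12\Big)\mu_{j+1}.\tag{4.2}$$
The midpoint of each leaf interval receives mass $\mu_{p+1}$. By (4.1), both masses in (4.2) lie in $[\mu_j/4,\mu_j/2]$. By induction from the leaves, every depth-$j$ interval has total mass $\mu_j$.

Follow the pointers from the root to obtain a path $v_0,\dots,v_{p+1}$. Call the interval of $v_{p+1}$ the *target*, and let $y_*$ be its midpoint. Within the interval of $v_j$, the masses on the two sides of the interval of $v_{j+1}$ are equal. Thus $y_*$ is a median, with equal mass on each side and an atom of mass $\mu_{p+1}$. It follows that
$$\int|x-y|\,d\nu_\pi(y)-\int|y_*-y|\,d\nu_\pi(y)\ge\mu_{p+1}|x-y_*|.\tag{4.3}$$
By (4.1), the right side is at least $4\varepsilon\Lambda$ when $x$ is outside the target.

Let $m$ be the least power of two that is at least $\max\{100k^2,2/\mu_{p+1}\}$. Then $m\le200/\varepsilon^4$, and all masses are multiples of $1/m$. A *block* consists of $m$ identical design rows whose labels have empirical distribution exactly $\nu_\pi$ and are in uniformly random order.

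We next specify the adversary on one block. Given an aggregate query, consider for each depth $j\le p$ the rows whose labels are endpoints of depth-$j$ intervals. Sum the positive and the negative values of $\psi$ on these rows separately. Round the magnitude of each nonzero sum down to an integer power of $1+\kappa$. Call the resulting pair the *message of level $j$*.

The adversary returns the sum of all these numbers plus the exact contribution of the leaves, which does not depend on $\pi$. This answer has the form (2.2), because each rounding can be applied as a common relative error to the terms of its sum.

Each endpoint mass is known in advance up to a factor of two. So, once the query is fixed, each rounded sum has at most $2+\log2/\log(1+\kappa)\le2/\kappa$ possible values. The messages in all $p$ rounds therefore carry at most
$$B:=2p(p+1)\log(2/\kappa)\le\frac{0.01\,J}{(p+1)^2}\tag{4.4}$$
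nats.

### 4.2 One level per aggregate query

The next argument follows the pattern of pointer-chasing lower bounds [20].

**Lemma 4.1 (Locating one median).** *Suppose a deterministic procedure receives $k$ independent draws from $\nu_\pi$, makes $p$ adaptive aggregate queries, and sees every level's message for each query. Its output lies in the target with probability at most $0.11$.*

*Proof.* Let $S$ denote the draws. Changing one pointer at depth $j$ changes two masses, each by at most $J\mu_{j+1}$. Bounding KL divergence by $\chi^2$ divergence and using (4.1),
$$\mathrm I(\pi_v;S\mid\text{all other pointers})\le k\cdot\frac{8J^2\mu_{j+1}^2}{\mu_j}\le\frac k{4u}=\frac{0.01}{(p+1)^2}=:\iota.\tag{4.5}$$

Let $\Pi_j$ be the collection of pointers at depth $j$. Let $T_t$ consist of $S$ and the messages of the first $t$ rounds. The levels $\Pi_0,\dots,\Pi_p$ are independent given $T_t$. This holds for $t=0$ because the likelihood of each draw involves at most one pointer. It persists because each message is a function of one level and the earlier transcript.

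The node $v_t$ is determined by $\Pi_{<t}$. Let $\zeta_t$ be the expected total variation distance between the uniform law and the law of $\pi_{v_t}$ given $(T_t,\Pi_{<t})$. Pinsker's inequality and (4.5) give $\zeta_0\le\sqrt{\iota/2}$.

For $t\ge1$, let $W$ consist of $T_{t-1}$, $\Pi_{<t-1}$, and the message of level $t$ in round $t$. Conditional independence of the levels has two consequences:

- The law of $\Pi_t$ given $(T_t,\Pi_{<t})$ equals its law given $W$.
- The law of $\pi_{v_{t-1}}$ given $W$ equals its law given $(T_{t-1},\Pi_{<t-1})$.

For a child $v$ of $v_{t-1}$, let $d_v(W)\in[0,1]$ be the total variation distance of the law of $\pi_v$ given $W$ from uniform. The two consequences give
$$\zeta_t=\mathbb E\,d_{v_t}(W)\le\zeta_{t-1}+\mathbb E\,\frac1J\sum_vd_v(W).$$

Given $\Pi_{<t-1}$, the pointers of these $J$ children are independent and uniform. By the chain rule and (4.5), the draws carry at most $J\iota$ information about them. The messages carry at most $B$ more. Relative entropy with respect to a product measure dominates the sum of the relative entropies of the marginals. Hence Pinsker's and Jensen's inequalities give
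$$\mathbb E\,\frac1J\sum_vd_v(W)\le\sqrt{\frac{J\iota+B}{2J}}\le\frac{0.1}{p+1}.$$
Thus $\zeta_p\le0.1$. An output in the target identifies $\pi_{v_p}$, which happens with probability at most $1/J+\zeta_p\le0.11$. □

### 4.3 Proof of the lower bound

*Proof of Theorem 2.2.* Let $A$ contain $m$ copies of $e_j^{\mathsf T}$ for each $j\in[r]$. Fill the remaining rows and their labels with zeros. Draw the $r$ blocks independently, and use the adversary of Section 4.1 on each. Coordinate $j$ of an aggregate answer then depends only on the query and the pointers of block $j$. Call block $j$ *located* if $\widehat x_j$ lies in its target.

Fix $j$, the algorithm's random seed, and all other blocks. Whatever positions the algorithm chooses, its fresh labels in block $j$ are successive draws without replacement. The first $k$ such draws are within total variation distance $k^2/m\le0.01$ of independent draws. Given these draws and the messages, we can simulate the algorithm until it requests a $(k+1)$-st label from the block. Lemma 4.1 therefore gives
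$$\mathbb P[\text{block }j\text{ is located and at most }k\text{ of its labels are read}]\le0.12.$$

Suppose the worst-case expected number of labels is less than $rk/10$. Then at most $r/10$ blocks exceed $k$ labels in expectation, so at most $0.22r$ blocks are located in expectation. With probability at least $0.56$, at least half the blocks are not located.

On that event, (4.3) shows that the excess $\ell_1$ loss is at least $2\varepsilon rm\Lambda$. Since $|t|-w/2\le H(t)\le|t|$ and $w\le\varepsilon\Lambda$,
$$F(\widehat x)-F_*\ge2\varepsilon rm\Lambda-rmw/2>\varepsilon rm\Lambda\ge\varepsilon F_*.$$
This contradicts the assumed success probability. □

## 5 Streaming regression and cuts

### 5.1 Few-pass algorithms

The insertion rule needs the sampling rate of a row even when that row was not stored. We therefore use scores that can be recomputed in every pass.

**Lemma 5.1 (Replayable scores).** *Let $w=0$, and let $A$ have integer entries of magnitude at most $U$. A deterministic one-pass procedure assigns to each nonzero row, on arrival, a score $\tau_i\in[1/n,1]$ that is a power of two. The scores satisfy (3.4), and $\sum_i\tau_i=O(r\log(2ndU))$. The procedure stores $\widetilde O(r)$ rows with $\widetilde O(1)$ auxiliary bits each.*

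These are essentially the online Lewis weights of Woodruff and Yasuda [24, 25]. Appendix A gives a proof of the form we need.

*Proof of Theorem 2.4.* For (a), run the algorithm of Section 3.4 with $p=P-1$, $\beta=(c_1\varepsilon)^{\theta_p}$, and the scores of Lemma 5.1.

In the first pass, draw all $p+2$ Poisson counts of each row. Keep the rows with a nonzero count, together with their scores and counts. Also keep a basis of the row space. As before, abort if the total count exceeds $1000$ times the bound on its mean.

In pass $t+1$, for $1\le t\le p$, recompute the scores. When row $i$ arrives, compute $s_i^1,\dots,s_i^t$ in turn by (3.10). This uses only the current row, its score, the stored samples, and $g_1,\dots,g_{t-1}$. Round $s_i^t$ toward zero to a multiple of $\beta$, and add the rounded slope times $a_i$ to a running total $g_t$.

The vector $g_t/\beta$ consists of $d$ integers of magnitude at most $nU/\beta$, so it is stored exactly. The rounding error satisfies
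$$|\langle g_t-A^{\mathsf T}s^t,h\rangle|\le\beta\|Ah\|_1,$$
which is (3.13). Moreover, $g_t$ does not depend on $N^t,\dots,N^p$. Proposition 3.6 proves correctness, and Lemma 5.1 gives the storage bound.

For (b), fix the potential of the source at $0$ and that of the sink at $1$. Consider
$$F(x)=\sum_{uv}c_{uv}|x_u-x_v|,$$
where $c_{uv}$ is the edge weight. This is an $\ell_1$ regression instance with fewer than $|V|$ variables, and each row takes $O(\log|V|)$ bits.

Clipping $x$ to $[0,1]$ and cutting at a uniformly random threshold gives a cut of expected weight at most $F(x)$. Hence $F_*$ is the minimum cut weight. Apply (a) with accuracy $\varepsilon/100$ and round the output in this way. When (a) succeeds, the excess weight of the cut is nonnegative and has mean at most $\varepsilon F_*/100$. Markov's inequality completes the proof. □

### 5.2 Optimality of the extreme exponents

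*Proof of Theorem 2.5(a).* The construction is in the spirit of the cut-sketching lower bound of Andoni et al. [2]. Put $m:=\lfloor1/(100\varepsilon^2)\rfloor$ and $\ell:=|V|-2m-2\ge|V|/2$. Use a source, a sink, $\ell$ free vertices, and vertices $(j,\pm1)$ for $j\in[m]$.

Draw independent uniform vectors $y_v\in\{\pm1\}^m$. First stream a unit edge from each free vertex $v$ to each $(j,y_{vj})$. Then draw a uniform $\sigma\in\{\pm1\}^m$. Join each $(j,\sigma_j)$ to the source and each $(j,-\sigma_j)$ to the sink, by edges of weight $\ell m$.

The minimum cut has weight at most $\ell m/2$, so a successful output cuts no heavy edge. Let $x_v=1$ if $v$ is on the source side and $x_v=-1$ otherwise. The weight of such a cut is $\frac12\sum_v(m-x_v\langle y_v,\sigma\rangle)$. Success therefore implies
$$\sum_vx_v\langle y_v,\sigma\rangle\ge\sum_v|\langle y_v,\sigma\rangle|-\varepsilon\ell m.$$
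By Khintchine's inequality, and Cauchy–Schwarz on the failure event,
$$\mathbb E\sum_vx_v\langle y_v,\sigma\rangle\ge\ell\sqrt m\,\big(2^{-1/2}-2\sqrt{0.02}-0.1\big)\ge0.3\,\ell\sqrt m.$$

Suppose the algorithm uses $S$ bits. Let $M$ consist of its seed and its memory after the unit edges. The output is a function of $(M,\sigma)$, and $\sigma$ is independent of $(M,y)$. Hence
$$\mathbb E\sum_vx_v\langle y_v,\sigma\rangle\le\sum_v\mathbb E\big\|\mathbb E[y_v\mid M]\big\|_2\le\sqrt{2\ell\,\mathrm I(y;M)}\le\sqrt{2\ell S}.$$
The middle step uses Cauchy–Schwarz, Pinsker's inequality for each sign, and independence of the signs. Thus $S\ge0.045\,\ell m$. □

For part (b) we use the set-hiding graphs of Chen, Kol, Paramonov, Saxena, Song, and Yu, in the following qualitative form.

**Lemma 5.2 (Imported set hiding [7]).** *Let $P(k)=o(\sqrt{\log k})$. For each $S\subseteq[k]$ there is a distribution over streams of simple directed graphs on $k^{1+o(1)}$ vertices, with designated vertices $u_1,\dots,u_k,v_1,\dots,v_k$, such that $u_i$ reaches $v_j$ exactly when $i=j\in S$. For every fixed $\delta>0$, a $P(k)$-pass algorithm with $k^{2-\delta}$ bits distinguishes the distributions of any two sets with advantage $o(1)$.*

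*Proof of Theorem 2.5(b).* Add a source with an arc to each $u_i$, and a sink with an arc from each $v_i$. If $S=\varnothing$, the minimum directed cut is zero. If $S=[k]$, the paths from $u_i$ to $v_i$ are vertex-disjoint, since an intersection would let some $u_i$ reach $v_j$ with $j\ne i$. The minimum directed cut is then $k$.

We apply a standard transformation to undirected cuts. Let $\partial(v)$ be the outdegree of $v$ minus its indegree, and forget the directions of the arcs. For each nonterminal $v$ with $\partial(v)\ne0$, append an edge of weight $|\partial(v)|$. It goes to the sink if $\partial(v)>0$ and to the source if $\partial(v)<0$. These edges are produced at the end of each pass from $\widetilde O(|V|)$ bits of counters.

For any vertex set $X$, the number of arcs leaving $X$ minus the number entering it is $\sum_{v\in X}\partial(v)$. So every source–sink cut $X$ has undirected weight
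$$2\,\#\{\text{arcs leaving }X\}+W_0,$$
where $W_0\le|V|^2$ is determined by the counters.

Run the supposed algorithm with $\varepsilon:=k/|V|^2=k^{-1-o(1)}$, and evaluate its cut in one more pass. If $S=\varnothing$, the weight is at most $W_0+k$ with probability at least $0.98$. If $S=[k]$, it is always at least $W_0+2k$. This distinguishes the two sets with $k^{1+\eta+o(1)}$ bits, contradicting Lemma 5.2. □

## 6 Related work and limitations

**Active regression and corrected subsampling.** The bounds of [8, 18, 19, 21] use label queries alone. Variance reduction and statistical preconditioning [13, 15, 22] combine samples with full gradients under smoothness and curvature assumptions. For quantile regression, Chen, Liu, and Zhang [9] obtain rapid multi-round refinement under a statistical model with a regular noise density. Our instances are arbitrary, and the guarantee is relative to the optimum. The optimality inequality in Lemma 3.5 is a form of the three-point inequality used for relatively smooth minimization [17]. The square-root recursion behind (1.1) also governs interpolation search [26].

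**Streaming.** Sampling solves $\ell_1$ regression in one pass with $\widetilde O(r/\varepsilon^2)$ rows [10, 25], and cut sparsifiers give $\widetilde O(|V|/\varepsilon^2)$ bits for cuts [1]. Space $\widetilde O(|V|/\varepsilon)$ was known for the *global* minimum cut [11]. There, only polynomially many cuts are nearly optimal, whereas exponentially many $s$–$t$ cuts can be. For unweighted graphs, Kenneth-Mordoch and Krauthgamer [16] compute exact minimum $s$–$t$ cuts in two passes and $\widetilde O(|V|^{3/2})$ bits. With sufficiently large weights, the exact problem needs $\Omega(|V|^2/P^5)$ bits in $P$ passes [3]. Subquadratic space for flows is obtained in [5] with polynomially many passes. We know of no earlier algorithm for weighted $s$–$t$ cut that has near-linear dependence on $|V|$, an accuracy exponent below two, and a constant or polylogarithmic number of passes.

**Limitations.** Our aggregate queries are more general than gradients of $F$. The lower bound covers gradients, but we do not prove that gradients alone attain the upper bound. Theorem 2.2 requires $n\ge200r/\varepsilon^4$, and its logarithmic loss grows with $p$. The intermediate exponents $4/3,8/7,\dots$ are proved optimal in the query model, and not for general streaming algorithms. Theorem 2.5(b) is witnessed at $\varepsilon=|V|^{-1-o(1)}$ rather than at every accuracy. The streaming algorithms cover the $\ell_1$ loss and do not allow deletions. Finally, each slope is found by solving convex programs of the size of a sample, and we make no claim about running time.

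## References

[1] K. J. Ahn and S. Guha. Graph sparsification in the semi-streaming model. In *ICALP*, 2009.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

[3] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[5] J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[6] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[7] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. In *STOC*, 2021.

[8] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*, 2021.

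[9] X. Chen, W. Liu, and Y. Zhang. Quantile regression under memory constraint. *The Annals of Statistics*, 47(6), 2019.

[10] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[11] M. Ding, A. Garces, J. Li, H. Lin, J. Nelson, V. Shah, and D. P. Woodruff. Space complexity of minimum cut problems in single-pass streams. In *ITCS*, 2025.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25(4), 2001.

[13] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. In *ICML*, 2020.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024. arXiv:2311.18145.

[15] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

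[16] Y. Kenneth-Mordoch and R. Krauthgamer. Faster all-pairs minimum cut: bypassing exact max-flow. arXiv:2511.10036, 2025.

[17] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1), 2018.

[18] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022. arXiv:2111.04888.

[19] *Near-optimal label complexity for active Huber regression*. Manuscript, generated with an automated research pipeline of C. Liu and H. Li.

[20] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[21] A. Parulekar, A. Parulekar, and E. Price. $\ell_1$ regression with Lewis weights subsampling. In *APPROX/RANDOM*, 2021.

[22] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

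[23] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[24] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.

[25] D. P. Woodruff and T. Yasuda. Online Lewis weight sampling. In *SODA*, 2023.

[26] A. C. Yao and F. F. Yao. The complexity of searching an ordered random table. In *FOCS*, 1976.

## A Replayable scores

*Proof of Lemma 5.1.* Skip zero rows, and let $M_i:=\sum_{j\le i}a_ja_j^{\mathsf T}/\tau_j$. Maintain a matrix $\widetilde M_i$ with
$$M_i/2\preceq\widetilde M_i\preceq M_i$$
by the standard merge-and-reduce scheme, applying the deterministic sparsifier of [4] with accuracy $c/\log(2n)$ at each level. This stores $\widetilde O(r)$ reweighted rows. The weights can be rounded to $\widetilde O(1)$ bits within the same error allowance.

When $a_i$ arrives, put $\ell_i:=a_i^{\mathsf T}\widetilde M_{i-1}^+a_i$ if $a_i$ lies in the span of the earlier rows, and $\ell_i:=\infty$ otherwise. Let $\tau_i$ be the least power of two that is at least
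$$\min\{1,\max\{1/n,\sqrt{\ell_i}\}\}.$$

*Domination of the Lewis weights.* We have $a_i^{\mathsf T}M_n^+a_i\le\tau_i^2$ for every $i$. If $\tau_i=1$, this follows from $M_n\succeq a_ia_i^{\mathsf T}$. Otherwise it follows from $M_n\succeq\widetilde M_{i-1}$ and $\ell_i\le\tau_i^2$.

The $\ell_1$ Lewis weights satisfy $\lambda_i^2=a_i^{\mathsf T}(\sum_ja_ja_j^{\mathsf T}/\lambda_j)^+a_i$. Put $\chi:=\max_i\lambda_i/\tau_i$. Then $\sum_ja_ja_j^{\mathsf T}/\lambda_j\succeq M_n/\chi$, so $\lambda_i^2\le\chi\tau_i^2$ for all $i$. Thus $\chi^2\le\chi$, and $\tau_i\ge\lambda_i$. Lemma 3.2 now gives (3.4).

*Total mass.* Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. Exactly $r$ rows increase the rank. Each has score one and multiplies $\operatorname{pdet}M_{i-1}$ by its squared distance from the earlier span. The product of these factors is the Gram determinant of $r$ independent integer vectors, so it is at least one.

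Every other row multiplies the pseudodeterminant by $1+a_i^{\mathsf T}M_{i-1}^+a_i/\tau_i\ge1$. If $\tau_i>2/n$, then $\ell_i\ge\tau_i^2/4$, and this factor is at least $1+\tau_i/8$. The rows with $\tau_i\le2/n$ have total score at most $2$. Finally,
$$\operatorname{pdet}M_n\le(\operatorname{tr}M_n)^r\le(n^2dU^2)^r.$$
Taking logarithms gives $\sum_i\tau_i=O(r\log(2ndU))$. □
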